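# Trek-Based Identification with Arbitrary Latent Structure: Which Criteria Are Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria certify that causal effects in a linear model can be recovered from observed covariances. When latent variables may have parents, the latent-subgraph criterion (LSC) of Sturma and Drton does this with disjoint treks, some of which are confined to a subgraph. It is checked by integer programming. We settle its complexity: the LSC is NP-complete already with one proxy variable, and its linear relaxation is not exact. Nevertheless, every effect that it certifies with a bounded number of proxies can be certified in deterministic polynomial time. The main tool is an exact trek separation theorem for covariance matrices whose rows and columns each come from two subgraphs with shared coefficients. It shows that the linear relaxation is itself a valid identification criterion. It also yields a polynomial-time criterion that, for the same fixed positive number of proxies, strictly extends the LSC and contains the edgewise latent-factor half-trek criterion. Without a bound on the number of proxies, the relaxation and the new criterion are both NP-complete.

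## I. Introduction

A linear causal model expresses each variable as a linear function of its parents in a directed graph, plus independent noise. When some variables are latent, one must determine which effects are recoverable from the observed covariance matrix before estimating them. Most graphical criteria construct a linear system for the effects and prove that its matrix is generically invertible.

The standard tool is trek separation [1], [2], which identifies the rank of a covariance submatrix with a maximum flow and a minimum cut. Flow computations also underlie the half-trek criterion [3] and its latent-factor version, the LF-HTC [4]. The latter removes confounding by means of proxy variables. We call their number the *order* of a certificate. The LF-HTC is polynomial-time decidable at fixed order and NP-complete at unbounded order [4]. Hochsprung et al. [5] recently gave a stronger edgewise criterion, the eLF-HTC, which adds a search over subsets of parents. Both criteria require latent variables to have no parents.

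Sturma and Drton [6] removed this restriction with the LSC. Their linear system mixes covariances from the full graph with covariances from a subgraph, so ordinary trek separation does not determine its rank. They give a sufficient condition for invertibility and check it with an integer linear program. Exactness of the linear relaxation, which as we recall is conjectured in [6], would give a polynomial algorithm at every fixed order. Table I contrasts this setting with the classical one.

**Table I. Covariance ranks over one graph and over two subgraphs.**

| | One graph [1], [2] | Two subgraphs per side |
|---|---|---|
| Disjoint treks as a test of full rank | Necessary and sufficient | Only sufficient |
| Finding the treks | Maximum flow | NP-hard (Theorem 9) |
| Exact rank formula | Minimum vertex cut | Minimum five-label separator (Theorem 3) |
| Computing the rank | Polynomial | Polynomial (Theorem 3) |

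***Question:** At fixed order, can the LSC be decided in polynomial time? If not, can its conclusions still be certified in polynomial time?*

Assuming P ≠ NP, the answers are no and yes. To our knowledge, neither answer was known. Our contributions are as follows.

- For covariance matrices over two subgraphs per side, we give:
  - an exact combinatorial formula for the generic rank,
  - a deterministic $O(n^5)$ algorithm for graphs with $n$ nodes,
  - a proof that fractional trek packings bound the rank from below.
- For identification, we show that:
  - a new rank criterion is polynomial at fixed order and contains the LSC, its relaxation, and the eLF-HTC of that order,
  - the LSC is NP-complete at every positive order, and its relaxation is sound and strictly stronger,
  - the LSC, its relaxation, and the rank criterion are NP-complete at unbounded order and W[1]-hard with the order as parameter.

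Kumor et al. [7] similarly combined hardness results for identification criteria with efficient alternatives, in models with correlated errors.

*Remark 1.* The positive results allow directed cycles, and the hardness results use acyclic graphs. All criteria considered are sufficient conditions. We do not characterize rational identifiability itself. □

## II. Preliminaries

### A. Models and Identifiability

Let $G=(V,D)$ be a directed graph without loops. Its $n$ nodes are partitioned into observed nodes $O$ and latent nodes $L$. The model is $X=\Lambda^\top X+\varepsilon$, where $\Lambda$ is supported on $D$ and the noise has covariance $\Phi=\operatorname{diag}(\phi_u)$. We treat the parameters as indeterminates and work over $K=\mathbb R(\lambda,\phi)$.

For $E\subseteq D$, let $\Lambda_E$ retain only the coefficients of $E$, and put $T_E=(I-\Lambda_E)^{-1}$. We represent a linear function of the noise by its coefficient vector in $K^V$, so that $\operatorname{Cov}(\xi,\eta)=\xi^\top\Phi\eta$. The variable $X_u^E$ is column $u$ of $T_E$. For families of variables $\mathcal A$ and $\mathcal B$, write
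$$\operatorname{rk}(\mathcal A;\mathcal B)=\operatorname{rank}_K\operatorname{Cov}(\mathcal A,\mathcal B).$$
This is the rank at generic real parameters.

An edge is *latent* if its tail is latent. Let $D_{\rm lat}$ be the set of latent edges, and put $X_u=X_u^D$ and $R_u=X_u^{D_{\rm lat}}$. A set as a subscript denotes the corresponding family.

For $p,v\in O$, the *semi-direct effect* is
$$\bar\lambda_{pv}=(\Lambda_{D\setminus D_{\rm lat}}T_{D_{\rm lat}})_{pv}.$$
It sums over the nontrivial directed walks from $p$ to $v$ whose interior nodes are latent. Let $\operatorname{pa}(v)=\{p\in O:\bar\lambda_{pv}\ne0\}$. The identity $T_D=T_{D_{\rm lat}}+T_D\Lambda_{D\setminus D_{\rm lat}}T_{D_{\rm lat}}$ gives
$$R_v=X_v-\sum_{p\in\operatorname{pa}(v)}\bar\lambda_{pv}X_p. \tag{1}$$
Inverting (1) expresses each observed $X_y$ as a $K$-linear combination of the $R_u$, where $u$ ranges over the observed ancestors of $y$, including $y$.

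Let $K_\Sigma\subseteq K$ be the field generated over $\mathbb R$ by the observed covariances. An effect is *rationally identifiable* if it belongs to $K_\Sigma$.

Criteria are applied recursively. Given the effects certified so far, let $P_v$ be the set of $p\in\operatorname{pa}(v)$ for which $\bar\lambda_{pv}$ is not yet certified. Node $v$ is *solved* if $P_v=\emptyset$. A criterion *certifies $G$* if repeated application solves every observed node.

### B. Treks and Packings

A *trek* from $a$ to $b$ consists of a left directed path ending at $a$ and a right directed path ending at $b$. The two paths start at a common node, the *top*, and either may be trivial. The trek goes *from $X_a^E$ to $X_b^{E'}$* if its left path lies in $E$ and its right path lies in $E'$. It is *latent* if both paths lie in $D_{\rm lat}$.

A *packing* from $\mathcal A$ to $\mathcal B$ gives nonnegative weights to treks from members of $\mathcal A$ to members of $\mathcal B$. Each node may carry total weight at most one on left paths, and at most one on right paths. The *value* of a packing is its total weight. Integral packings are the usual trek systems without sided intersection.

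### C. The Latent-Subgraph Criterion

Fix $v\in O$, sets $Y,Z\subseteq O\setminus\{v\}$, and sets $H_1,H_2\subseteq L$. Call $u\in O$ *separated* if every latent trek from $u$ to $Z\cup\{v\}$ meets $H_1$ on the left or $H_2$ on the right. Trivial treks show that no node of $Z\cup\{v\}$ is separated.

The LSC [6, Definition 3.4 and Theorem 3.5] solves $v$ if the following hold.

- **(L1)** $|Z|=|H_1|+|H_2|$, $Z\cap\operatorname{pa}(v)=\emptyset$, and all nodes of $Z$ are solved.
- **(L2)** Every $y\in Y$ is separated. If $y$ is unsolved, all its observed ancestors are separated.
- **(L3)** There is an integral packing of value $|\operatorname{pa}(v)|+|Z|$ from $R_Y$ to $X_{\operatorname{pa}(v)}\cup R_Z$.

The original definition also requires $|Y|=|\operatorname{pa}(v)|+|Z|$. This is obtained by discarding the nodes of $Y$ at which no trek starts.

The *relaxed LSC* omits the word "integral" from (L3). A criterion has *order $k$* when it is restricted to $|Z|\le k$.

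### D. Problem Tractability

Our positive results rely on the following published theorem.

**[Partitioned matrices]** Consider a matrix $(A_{\alpha\beta}t_{\alpha\beta})$ with $\mu\times\nu$ blocks. Each $A_{\alpha\beta}$ is a $2\times2$ matrix over a field $\mathbb F$, and the $t_{\alpha\beta}$ are independent indeterminates. Iwata and Murota [8] proved that its rank is
$$\min\Big\{\sum_\alpha\operatorname{codim}U_\alpha+\sum_\beta\operatorname{codim}U'_\beta\Big\}. \tag{2}$$
The minimum is over subspaces $U_\alpha$ of row vectors and $U'_\beta$ of column vectors in $\mathbb F^2$ such that $U_\alpha A_{\alpha\beta}U'_\beta=0$ for all $\alpha,\beta$. Hirai and Iwamasa compute this rank in $O((\mu\nu)^2\min\{\mu,\nu\})$ operations over any field [9, Theorem 1.1 and Corollary 2.2].

Our reductions use 3SAT and the following problem.

**[Balanced biclique]** Given a bipartite graph and an integer $k$, decide whether the graph contains $K_{k,k}$. This problem is NP-complete [10] and W[1]-hard with parameter $k$ [11].

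## III. Covariance Ranks over Two Subgraphs

Fix four edge sets $D_1,D_2,E_1,E_2\subseteq D$. Let $\mathcal A$ be a family of variables $X_a^{D_i}$, indexed by distinct pairs $(a,i)$. Let $\mathcal B$ be a family of variables $X_b^{E_j}$, indexed by distinct pairs $(b,j)$. An edge has the same coefficient in every subgraph that contains it.

### A. Separators and the Rank Formula

Construct a network $N$ with nodes $u^\ell$ and $u^r$ for every $u\in V$. Its arcs carry $2\times2$ matrices $Q$, which act on row vectors.

- Each edge $e=(u\to w)$ gives an arc $w^\ell\to u^\ell$ with $Q=\operatorname{diag}(1_{e\in D_1},1_{e\in D_2})$.
- Each node $u$ gives an arc $u^\ell\to u^r$ with $Q=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$.
- Each edge $e=(u\to w)$ gives an arc $u^r\to w^r$ with $Q=\operatorname{diag}(1_{e\in E_1},1_{e\in E_2})$.

A *label* is one of five subspaces of the plane: zero, the whole plane, or one of the lines
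$$\langle e_1\rangle,\qquad\langle e_2\rangle,\qquad\langle e_1+e_2\rangle.$$
A *separator* assigns labels $U_x^{\rm in}\supseteq U_x^{\rm out}$ to every node $x$ of $N$, subject to three conditions.

- **(S1)** $e_i\in U^{\rm in}_{a^\ell}$ for every $X_a^{D_i}\in\mathcal A$.
- **(S2)** $U_x^{\rm out}Q_{xy}\subseteq U_y^{\rm in}$ for every arc $x\to y$.
- **(S3)** Coordinate $j$ vanishes on $U^{\rm out}_{b^r}$ for every $X_b^{E_j}\in\mathcal B$.

Its *cost* is $\sum_x(\dim U_x^{\rm in}-\dim U_x^{\rm out})$. Let $\tau$ be the minimum cost. On the right side of $N$, the three lines describe a signal present only in the first subgraph, only in the second, or equally in both.

Let $C$ be the $4n\times4n$ matrix with block $t_{xy}Q_{xy}$ for each arc $x\to y$, where the $t_{xy}$ are independent indeterminates. Let the rows of $S$ select the coordinates $(a^\ell,i)$ indexed by $\mathcal A$. Let the columns of $S'$ select the coordinates $(b^r,j)$ indexed by $\mathcal B$. Define
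$$M=\begin{pmatrix}I-C&S'\\S&0\end{pmatrix}.$$

**Lemma 1.** *Over the real ground field, $\operatorname{rank}M=4n+\operatorname{rk}(\mathcal A;\mathcal B)$.*

*Proof.* Write $\operatorname{Cov}(\mathcal A,\mathcal B)=A(\lambda)^\top\Phi B(\lambda)$. As in [1], the Cauchy–Binet formula expresses the minor on rows $I_0$ and columns $J_0$ as
$$\sum_{W\subseteq V,\ |W|=|I_0|}\Big(\prod_{u\in W}\phi_u\Big)\det A_{W,I_0}\det B_{W,J_0}.$$
The monomials in $\phi$ are distinct. Hence the minor is nonzero exactly when both determinants are nonzero for some $W$. This condition is unchanged if $A$ is evaluated at an independent copy $\lambda'$ of $\lambda$. Thus $A(\lambda')^\top\Phi B(\lambda)$ has rank $\operatorname{rk}(\mathcal A;\mathcal B)$.

Name the indeterminates on the three kinds of arcs $\lambda'_e$, $\phi_u$, and $\lambda_e$, respectively. No arc goes from the right side to the left. Block inversion therefore shows that entry $((a^\ell,i),(b^r,j))$ of $(I-C)^{-1}$ is
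$$(-1)^{i-1}\sum_u T_{D_i}(\lambda')_{ua}\,\phi_u\,T_{E_j}(\lambda)_{ub}.$$
So $S(I-C)^{-1}S'$ equals $A(\lambda')^\top\Phi B(\lambda)$ up to row signs. Taking the Schur complement of $I-C$ in $M$ proves the lemma. ∎

**Lemma 2.** *The number $\tau$ does not depend on the ground field, and over every ground field $\operatorname{rank}M=4n+\tau$.*

*Proof.* The three labeled lines are distinct over every field. Each $Q$ is zero, the identity, or a rank-one matrix whose kernel and image are labeled lines. Which case occurs, and which lines are involved, is independent of the field. This proves the first claim.

Multiply the block row of each node $x$ in $M$ by a new indeterminate $d_x$. Multiply each border row by a new $s_\alpha$, and each border column by a new $s'_\beta$. Pad each border row and column with a zero row or column. These operations preserve rank.

The network has no loops or parallel arcs. Hence every nonzero block is now a constant $2\times2$ matrix times one of
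$$d_x,\qquad d_xt_{xy},\qquad s_\alpha,\qquad d_xs'_\beta.$$
Each multiplier occurs in one block, and the multipliers are algebraically independent. Formula (2) therefore applies.

In (2), let $U_x^{\rm out}$ be the subspace chosen for block row $x$. Let $U_x^{\rm in}$ be the annihilator of the subspace chosen for block column $x$. The diagonal blocks require $U_x^{\rm out}\subseteq U_x^{\rm in}$, and the arc blocks require (S2). These block rows and columns contribute
$$4n+\sum_x(\dim U_x^{\rm in}-\dim U_x^{\rm out}).$$
With its subspace chosen optimally, a border row contributes zero if its condition (S1) holds, and one otherwise. The same is true of a border column and (S3).

A violation of (S1) can be repaired at cost one by adding $e_i$ to $U^{\rm in}_{a^\ell}$. A violation of (S3) can be repaired at cost one by intersecting $U^{\rm out}_{b^r}$ with the kernel of coordinate $j$. Neither repair breaks another condition. Thus $\operatorname{rank}M-4n$ is the minimum cost of a separator in which arbitrary subspaces are allowed.

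It remains to eliminate the lines that are not labels. Form two assignments from an optimal one. In the first, replace all such lines by zero. In the second, replace them all by the plane. Both replacements preserve inclusions, so they preserve nesting and (S2) for $Q=I$.

For a rank-one $Q$, condition (S2) says that $U_x^{\rm out}\subseteq\ker Q$ or $U_y^{\rm in}\supseteq\operatorname{im}Q$. A subspace satisfying either inclusion is already a label and is left unchanged. The same holds for the subspaces in (S1) and (S3).

Both assignments are therefore separators. Their costs average to the original cost, so one of them is optimal. ∎

**Theorem 3.** *The generic rank $\operatorname{rk}(\mathcal A;\mathcal B)$ equals the minimum cost of a separator. It is computable deterministically in $O(n^5)$ time.*

*Proof.* The equality follows from Lemmas 1 and 2. By Lemma 2, we may compute $\tau$ by running the algorithm of [9] over the two-element field. There are at most $4n$ block rows and $4n$ block columns. ∎

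### B. Fractional Packings

The first part of the next corollary is what makes the linear relaxation sound. The second part is the classical upper bound [1], [2].

**Corollary 4.**

1. *Every packing from $\mathcal A$ to $\mathcal B$, integral or not, has value at most $\operatorname{rk}(\mathcal A;\mathcal B)$.*
2. *If every latent trek from $A\subseteq O$ to $B\subseteq O$ meets $H_1$ on the left or $H_2$ on the right, then $\operatorname{rk}(R_A;R_B)\le|H_1|+|H_2|$.*

*Proof.* For part 1, take an optimal separator and let $J=\{x:U_x^{\rm in}\ne U_x^{\rm out}\}$. Then $|J|\le\tau$.

A trek from $X_a^{D_i}$ to $X_b^{E_j}$ gives a path in $N$ from $a^\ell$ to $b^r$. Propagate $e_i$ along this path. The left arcs preserve it, the middle arc maps it to $\pm(1,1)$, and the right arcs preserve coordinate $j$. If the path avoided $J$, then (S1) and (S2) would place the resulting vector in $U^{\rm out}_{b^r}$, contradicting (S3). So every trek meets $J$. Each node of $J$ carries weight at most one, and part 1 follows.

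For part 2, let all four edge sets be $D_{\rm lat}$, and index the variables by $i=j=1$. Let $J$ consist of the left copies of $H_1$ and the right copies of $H_2$. Call $x$ *reached* if some path from a left copy of $A$ to $x$ uses only arcs with $Q\ne0$ and avoids $J$ before $x$.

Set $U_x^{\rm in}$ to $\langle e_1\rangle$ at reached left nodes, to $\langle e_1+e_2\rangle$ at reached right nodes, and to zero elsewhere. Set $U_x^{\rm out}=0$ on $J$, and $U_x^{\rm out}=U_x^{\rm in}$ elsewhere. Conditions (S1) and (S2) hold by construction, and (S3) holds by the hypothesis. The cost is at most $|J|$. ∎

*Remark 2.* Packings alone do not determine the rank. Take latent nodes $h,g$ and edges $h\to y_1$, $h\to g$, $y_2\to g$, $g\to z$, $g\to p$. The matrix $\operatorname{Cov}((R_{y_1},R_{y_2}),(R_z,X_p))$ is triangular and has rank two. All its treks have $g$ on the right, so every packing has value at most one. □

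*Remark 3.* Theorem 3 also applies to counterfactuals. Up to constants, an intervention acts on the remaining variables by deleting the edges that leave its targets. For Gaussian noise and generic parameters, $\mathcal A$ and $\mathcal B$ are independent given $\mathcal C$ exactly when
$$\operatorname{rk}(\mathcal A\cup\mathcal C;\mathcal B\cup\mathcal C)=\operatorname{rk}(\mathcal C;\mathcal C).$$
The theorem thus decides conditional independence across any two interventions in a linear Gaussian model. By contrast, d-separation in twin networks is incomplete [12]. □

## IV. Identification Criteria

Table II summarizes the complexity of deciding whether a criterion certifies a given graph.

**Table II. Problem variants and their complexity.**

| Criterion | Order $0$ | Fixed order $k\ge1$ | Unbounded order |
|---|---|---|---|
| LSC | P | NP-complete | NP-complete |
| Relaxed LSC | P | P | NP-complete |
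| Rank criterion | P | P | NP-complete |

### A. The Rank Criterion

We use the linear systems of [4]–[6] and test their ranks exactly. Allowing unsolved proxies follows [5]. Subtracting known effects is the auxiliary-variable device of [13]. Related determinantal conditions appear in [14].

The *available* variables are
$$\mathcal I=\{X_y:y\in O\}\cup\{R_y:y\text{ is solved}\}.$$
For $p\in P_v$ and $Z\subseteq O\setminus\{v\}$, put
$$\mathcal N=R_Z\cup\bigcup_{z\in Z}X_{P_z}\cup X_{P_v\setminus\{p\}}.$$
The *rank criterion* certifies $\bar\lambda_{pv}$ if, for some such $Z$ and some $\mathcal Y\subseteq\mathcal I$,

- **(R1)** $\operatorname{rk}(\mathcal Y;R_{Z\cup\{v\}})=\operatorname{rk}(\mathcal Y;R_Z)$, and
- **(R2)** $\operatorname{rk}(\mathcal Y;\mathcal N\cup\{X_p\})>\operatorname{rk}(\mathcal Y;\mathcal N)$.

Condition (R2) says that the column of $X_p$ lies outside the span of the columns of $\mathcal N$. It remains true when $\mathcal Y$ grows or $\mathcal N$ shrinks.

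**Theorem 5.** *Every effect certified by the rank criterion is rationally identifiable.*

*Proof.* Assume inductively that the previously certified effects lie in $K_\Sigma$. Using (1), define
$$\widetilde R_u=X_u-\sum_{q\in\operatorname{pa}(u)\setminus P_u}\bar\lambda_{qu}X_q=R_u+\sum_{q\in P_u}\bar\lambda_{qu}X_q.$$
These variables and the available variables are $K_\Sigma$-linear combinations of observed variables. All their covariances therefore lie in $K_\Sigma$.

Obtain $\widetilde{\mathcal N}$ from $\mathcal N$ by replacing each $R_z$ with $\widetilde R_z$. The two families have the same $K$-span. By (R2) and linear algebra over $K_\Sigma$, some $K_\Sigma$-linear combination $\xi$ of $\mathcal Y$ satisfies
$$\operatorname{Cov}(\xi,\widetilde{\mathcal N})=0,\qquad\operatorname{Cov}(\xi,X_p)\ne0.$$
Then $\xi$ is uncorrelated with $R_Z$ and with $X_{P_v\setminus\{p\}}$. By (R1), it is also uncorrelated with $R_v$. Hence
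$$\bar\lambda_{pv}=\frac{\operatorname{Cov}(\xi,\widetilde R_v)}{\operatorname{Cov}(\xi,X_p)}\in K_\Sigma.\qquad∎$$

To compare criteria, we recall the eLF-HTC [5, Definition 3.1 and Theorem 3.2], which contains the LF-HTC. It applies when latent nodes have no parents. In that case, a *half-trek* is a trek between observed nodes whose left path lies in $D_{\rm lat}$.

The criterion chooses $Y,Z\subseteq O\setminus\{v\}$, a set $H\subseteq L$ with $|H|=|Z|$, and sets $P_u\subseteq W_u\subseteq\operatorname{pa}(u)$ for $u\in Z\cup\{v\}$. Put
$$W=\bigcup_{z\in Z}W_z,\qquad Z_2=\{z\in Z:W_z=\operatorname{pa}(z)\},\qquad Z_1=Z\setminus Z_2.$$
It certifies $\bar\lambda_{pv}$ for $p\in W_v\setminus(Z_2\cup W)$ under three conditions.

- **(E1)** $Y$ is disjoint from $Z\cup\{v\}$, and all common latent parents of these two sets lie in $H$.
- **(E2)** Every $y\in Y$ reached from $Z\cup\{v\}$ by a half-trek avoiding $H$ is solved.
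- **(E3)** $Z_1$ is disjoint from $W_v\cup W$. There is a system of half-treks without sided intersection from $Y$ onto $W_v\cup W\cup Z$, and those ending in $Z$ have the form $y\leftarrow h\to z$ with $h\in H$.

**Theorem 6.** *Every effect certified by recursive use of the LSC, the relaxed LSC, or the eLF-HTC of order $k$ is certified by the rank criterion of order $k$.*

*Proof.* It suffices to simulate one step. For a set $Y$ satisfying (L2), let $\mathcal Y$ contain $R_y$ for each solved $y\in Y$ and $X_y$ for each unsolved $y\in Y$. By the observation following (1), every member of $\mathcal Y$ is a $K$-linear combination of variables $R_u$ with $u$ separated. Corollary 4(2) gives
$$\operatorname{rk}(\mathcal Y;R_{Z\cup\{v\}})\le|H_1|+|H_2|. \tag{3}$$
Moreover, every packing from $R_Y$ is a packing from $\mathcal Y$, since $D_{\rm lat}\subseteq D$.

Consider a step of the LSC or the relaxed LSC. By (L3) and Corollary 4(1), the columns $X_{\operatorname{pa}(v)}\cup R_Z$ are independent on the rows $\mathcal Y$. Together with (3) and (L1), this gives (R1). Since $P_z=\emptyset$ for $z\in Z$, it also gives (R2) for every $p\in P_v$.

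Now consider an eLF-HTC step, and set $(H_1,H_2)=(H,\emptyset)$. By (E1), the nodes of $Y$ are separated. An observed node that is not separated either lies in $Z\cup\{v\}$ or shares with that set a latent parent outside $H$. Any descendant of such a node in $Y$ is solved, by (E2). Thus (L2) and (3) hold.

The treks ending in $Z$ are latent, so $\operatorname{rk}(\mathcal Y;R_Z)=|Z|$, and (R1) follows. By (E3) and Corollary 4(1), the columns
$$\mathcal C=R_{Z_1}\cup X_{W_v\cup W\cup Z_2}$$
are independent on $\mathcal Y$. For $z\in Z_2$, equation (1) places $R_z$ in the span of $X_z$ and $X_{W_z}$. Hence, for $p\in P_v\setminus(Z_2\cup W)$, the family $\mathcal N$ lies in the span of $\mathcal C\setminus\{X_p\}$. This proves (R2). ∎

### B. Tractable Problem Variants

**Theorem 7.** *For fixed $k$, all effects certified by the rank criterion of order $k$ can be found deterministically in $O(n^{2k+10})$ time.*

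*Proof.* Suppose $(\mathcal Y,Z)$ satisfies (R1) and (R2). Replace $Z$ by a subset that indexes a column basis of $\operatorname{Cov}(\mathcal Y,R_Z)$. This preserves (R1). It preserves (R2) because $\mathcal N$ shrinks.

Choose $\mathcal Y_0\subseteq\mathcal Y$ such that $\operatorname{Cov}(\mathcal Y_0,R_Z)$ is square and invertible, allowing the empty matrix. Let $\psi$ be the unique solution of $\operatorname{Cov}(\mathcal Y_0,R_Z)\psi=\operatorname{Cov}(\mathcal Y_0,R_v)$. Define
$$\mathcal Y^*=\{\xi\in\mathcal I:\operatorname{rk}(\mathcal Y_0\cup\{\xi\};R_{Z\cup\{v\}})=|Z|\}.$$
These are exactly the available variables with $\operatorname{Cov}(\xi,R_v)=\operatorname{Cov}(\xi,R_Z)\psi$. So $\mathcal Y^*$ satisfies (R1) and contains $\mathcal Y$. It therefore satisfies (R2) as well.

It is thus enough to enumerate the $O(n^{2k})$ pairs $(Z,\mathcal Y_0)$ with $|Z|=|\mathcal Y_0|\le k$. For each pair we test invertibility, construct $\mathcal Y^*$, and test (R2). This requires $O(n)$ ranks, all involving only $D$ and $D_{\rm lat}$. Each costs $O(n^5)$ by Theorem 3.

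Certifying an effect can only enlarge $\mathcal I$ and shrink the families $\mathcal N$. Certificates for other effects stay valid, so the order of certification is immaterial. We scan the at most $n^2$ effects until a scan certifies nothing. There are at most $n^2+1$ scans. ∎

In particular, no search over the sets $W_z$ is needed to obtain the conclusions of the eLF-HTC.

**Corollary 8.** *The relaxed LSC is sound, and it is polynomial-time decidable at fixed order. The LSC of order zero is polynomial-time decidable.*

*Proof.* Soundness follows from Theorems 5 and 6. To test a node, enumerate $(Z,H_1,H_2)$. Condition (L2) applies to each node of $Y$ individually, so take $Y$ maximal.

By path decomposition, the relaxed (L3) is a two-commodity flow problem in $N$ with shared unit node capacities. Both commodities use only latent edges on the left, and the commodity ending in $Z$ also does so on the right. This is a linear program of polynomial size. When $Z=\emptyset$, only one commodity remains, and there is an integral optimum.

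Solving more nodes preserves (L1)–(L3), so repeated scans decide whether $G$ is certified. ∎

*Remark 4.* The ranks could also be evaluated at random parameters, with a small probability of error. Theorem 3 removes this error and supplies a combinatorial certificate. Its minimum formula is also what proves the relaxation sound. □

### C. NP-Complete Problem Variants

The next reduction uses the chains of literal occurrences of Even, Itai, and Shamir [15]. One class of flow blocks the false literals while a second class reaches the clauses, as in the two-model routing reduction of [16, Theorem 7]. The remaining gadgets force every LSC certificate to take this form.

**Theorem 9.** *For every fixed $k\ge1$, and also for unbounded order, deciding whether the LSC certifies an acyclic graph is NP-complete.*

*Proof.* A sequence of tuples and trek systems is a polynomial certificate, so the problem is in NP.

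For hardness, take a CNF formula in $x_1,\dots,x_m$. Assume that every variable occurs and that every clause has at least two literal occurrences, with repetitions allowed. This includes 3SAT.

The observed nodes are $v,a,b,z$, a node $p_c$ for each clause $c$, and a node $y_o$ for each literal occurrence $o$. The latent nodes are $h_0,\dots,h_m$, a node $w_o$ for each occurrence, and $f_1,f_2,f_3,g_1,g_2,g_3$. The edges are as follows.

- For each $i$, two directed chains run from $h_{i-1}$ to $h_i$. One passes through the nodes $w_o$ of the occurrences of $x_i$, and the other through those of $\bar x_i$.
- For each occurrence $o$ in a clause $c$, we add $y_o\to w_o\to p_c$.
- We add $h_m\to z$ and edges from $h_0$ to $a$, $b$, and $v$.
- We add $a\to v$, and $p_c\to v$ for every $c$.
- Each $f_i$ points to $a$ and $b$. Each $g_i$ points to $v$ and to every $p_c$.

The graph is acyclic, and $\operatorname{pa}(v)$ consists of $a$ and the $p_c$.

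The only latent trek with an endpoint at $y_o$ is trivial. Every observed $u\ne v$ has only nodes $y_o$ in $\operatorname{pa}(u)$. It is therefore solved at order zero, using $Y=\operatorname{pa}(u)$ and trivial treks. It remains to consider $v$.

Suppose the formula is satisfiable. Take
$$Y=\{a,b\}\cup\{y_o:\text{all }o\},\qquad Z=\{z\},\qquad H_1=\emptyset,\qquad H_2=\{h_0\}. \tag{4}$$
Every latent trek from $Y$ to $\{z,v\}$ has top $h_0$, and all nodes except $v$ are solved. Hence (L1) and (L2) hold. For (L3), use the following treks:

- the trivial trek at $a$,
- the trek $b\leftarrow h_0\to\cdots\to h_m\to z$ through the chains of the false literals,
- for each clause $c$, the path $y_o\to w_o\to p_c$ for one true occurrence $o$ in $c$.

They have no sided intersection, so $v$ is solved at order one.

Conversely, suppose a tuple of any order solves $v$. Each node of $Z$ ends a latent trek from $Y$, and $Y\cap Z=\emptyset$. So no $y_o$ lies in $Z$. By (L1), $Z\subseteq\{b,z\}$ and $|H_1|+|H_2|\le2$.

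Two nodes cannot block all three treks $p_c\leftarrow g_i\to v$. Hence no $p_c$ lies in $Y$. Likewise, the three $f_i$ exclude having both $a\in Y$ and $b\in Z$.

A trek from $y_o$ can neither end at $a$ nor be a latent trek to $Z$. The $|Z|+1$ treks ending in $Z\cup\{a\}$ must therefore start at distinct nodes of $\{a,b,z\}\setminus Z$. This gives $|Z|\le1$.

If $Z=\emptyset$, then $H_1=H_2=\emptyset$. Each of $a,b,z$ has a latent trek to $v$, so (L2) fails. If $Z=\{b\}$, then $a\in Y$, which was excluded. Thus $Z=\{z\}$.

The latent trek to $z$ starts at $a$ or $b$ and has top $h_0$. Its right path follows one chain for each variable. Declare the literals of these chains false.

Consider the trek ending at $p_c$. Its top is not $p_c$, because its left path is latent and $p_c\notin Y$. Its last edge does not leave a $g_i$. Otherwise $g_i$ would be the top, and the left path would end at $v$ or at a clause node, none of which lies in $Y$.

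The last edge is therefore $w_o\to p_c$ for an occurrence $o$ in $c$. Since right paths are disjoint, $w_o$ is not on a false chain. Every clause is satisfied. ∎

**Corollary 10.** *The linear relaxation of the LSC is not exact. There are graphs certified at order one by the relaxed LSC and the rank criterion, but not by the LSC at any order.*

*Proof.* Use the tuple (4) for an arbitrary formula in the preceding construction. Give weight one to the trivial trek at $a$. Give weight $1/2$ to the trek from $b$ to $z$ through all positive chains, and $1/2$ to the one through all negative chains. For each clause $c$, give weight $1/2$ to $y_o\to w_o\to p_c$ for two of its occurrences.

Every node has load at most one on each side, and the value is $|\operatorname{pa}(v)|+1$. So the relaxed LSC always certifies the graph, and Theorem 6 gives the same for the rank criterion. The LSC fails whenever the formula is unsatisfiable. The formula $(x\vee x)\wedge(\bar x\vee\bar x)$ gives an example with 22 nodes. ∎

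Finally, we show that the exponent in Theorem 7 must grow with $k$, unless FPT = W[1].

**Theorem 11.** *At unbounded order, deciding certification by the relaxed LSC or by the rank criterion is NP-complete. For all three criteria, the problem is W[1]-hard with the order as parameter.*

*Proof.* Membership in NP follows by guessing the sets for each step and checking them by linear programming or by Theorem 3.

Take a bipartite graph $B$ with sides $S_1,S_2$ and an integer $1\le k\le|S_1|$. Add a node $p$ to the first side and a node $v$ to the second. Join each new node to the entire opposite side, including the other new node, and call the result $B'$.

The observed nodes of $G$ are the nodes of $B'$. Latent nodes $h_1,\dots,h_k$ point to every observed node. For each pair of distinct observed nodes $s,t$ that are not adjacent in $B'$, a latent node $g_{st}$ points to $s$ and $t$ only. The sole remaining edge is $p\to v$. Thus every $u\ne v$ is solved initially and has $X_u=R_u$.

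Suppose $B$ has a biclique with sides $\{s_1,\dots,s_k\}\subseteq S_1$ and $Z=\{t_1,\dots,t_k\}\subseteq S_2$. Take $Y=\{p,s_1,\dots,s_k\}$, $H_1=\{h_1,\dots,h_k\}$, and $H_2=\emptyset$. Conditions (L1) and (L2) hold. The trivial trek at $p$ and the treks $s_i\leftarrow h_i\to t_i$ give (L3). Hence the LSC of order $k$ certifies $G$.

By Theorem 6, it remains to show that a rank certificate $(\mathcal Y,Z)$ of any order yields a $K_{k,k}$ in $B$. By (R1), some
$$\eta=R_v-\sum_{z\in Z}\psi_zR_z,\qquad\psi_z\in K,$$
is uncorrelated with $\mathcal Y$. By (R2), some nonzero $K$-linear combination $\xi$ of $\mathcal Y$ is uncorrelated with $R_Z$, and hence also with $R_v$.

Differentiate $\xi^\top\Phi\eta=0$ with respect to $\phi_x$. The vectors $X_u$ and $R_u$ do not depend on $\phi$. So the derivative of $\xi$ lies in the span of $\mathcal Y$, and the derivative of $\eta$ lies in the span of $R_Z$. The two corresponding terms vanish, leaving
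$$\xi_x\eta_x=0\qquad\text{for every }x\in V. \tag{5}$$

Write $\xi=\sum_{u\in O}\alpha_uR_u$ and $\eta=\sum_{u\in O}\beta_uR_u$. Let $A_1$ and $A_2$ be the supports of $\alpha$ and $\beta$. Then $A_1\ne\emptyset$ and $v\in A_2$.

Applied to observed nodes, (5) gives $A_1\cap A_2=\emptyset$. If $s\in A_1$ and $t\in A_2$ were not adjacent in $B'$, both $\xi$ and $\eta$ would be nonzero at $g_{st}$, contradicting (5). So $A_1$ and $A_2$ are the sides of a biclique in $B'$, with $A_2$ on the side of $v$.

Since $v$ is unsolved, the only available variable involving $R_v$ is $X_v$. Its coefficient in $\xi$ is $\alpha_v=0$. Hence every $R_s$ with $s\in A_1$ occurs in $\mathcal Y$. Also $A_2\subseteq Z\cup\{v\}$. It follows that $\alpha$ and $\beta$ are nonzero left and right kernel vectors of $\operatorname{Cov}(R_{A_1},R_{A_2})$.

The entries of this matrix are $\sum_{i=1}^k\phi_{h_i}\lambda_{h_is}\lambda_{h_it}$. Because $A_1$ and $A_2$ are disjoint, its generic rank is $\min\{|A_1|,|A_2|,k\}$. Both kernels being nonzero forces $|A_1|,|A_2|\ge k+1$. Deleting $p$ and $v$ leaves a $K_{k,k}$ in $B$. The reduction is polynomial and preserves $k$. ∎

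## V. Conclusions

At fixed order, the hardness of the latent-subgraph criterion comes from requiring integral trek systems. That requirement makes the criterion NP-complete with a single proxy, yet identification does not need it. Fractional packings already certify the required rank, and five-label separators determine that rank exactly. The resulting criterion runs in deterministic polynomial time at fixed order and certifies everything that the LSC or the eLF-HTC certifies at that order. Choosing an unbounded set of proxies remains hard even with exact rank tests.

Two questions remain. Our rank formula uses $2\times2$ blocks and does not cover three subgraphs on one side. Also, Theorem 11 does not exclude a polynomial-time method of a different form that certifies all graphs accepted by the rank criterion at unbounded order.

## References

[1] S. Sullivant, K. Talaska, and J. Draisma, "Trek separation for Gaussian graphical models," *Ann. Statist.*, vol. 38, 2010.

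[2] J. Draisma, S. Sullivant, and K. Talaska, "Positivity for Gaussian graphical models," *Adv. Appl. Math.*, vol. 50, 2013.

[3] R. Foygel, J. Draisma, and M. Drton, "Half-trek criterion for generic identifiability of linear structural equation models," *Ann. Statist.*, vol. 40, 2012.

[4] R. F. Barber, M. Drton, N. Sturma, and L. Weihs, "Half-trek criterion for identifiability of latent variable models," *Ann. Statist.*, vol. 50, 2022.

[5] T. Hochsprung, N. Sturma, J. Runge, M. Drton, and A. Gerhardus, "Identifying direct causal effects in latent factor models by accounting for unidentified parents," arXiv:2605.28105, 2026.

[6] N. Sturma and M. Drton, "Trek-based parameter identification for linear causal models with arbitrarily structured latent variables," arXiv:2507.18170, 2025.

[7] D. Kumor, B. Chen, and E. Bareinboim, "Efficient identification in linear structural causal models with instrumental cutsets," in *Proc. NeurIPS*, 2019.

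[8] S. Iwata and K. Murota, "A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices," *SIAM J. Matrix Anal. Appl.*, vol. 16, 1995.

[9] H. Hirai and Y. Iwamasa, "A combinatorial algorithm for computing the rank of a generic partitioned matrix with 2×2 submatrices," *Math. Program.*, 2022; arXiv:2004.10443.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[11] B. Lin, "The parameterized complexity of the k-biclique problem," *J. ACM*, vol. 65, 2018.

[12] I. Shpitser, T. S. Richardson, and J. M. Robins, "Multivariate counterfactual systems and causal graphical models," arXiv:2008.06017, 2020.

[13] B. Chen, J. Pearl, and E. Bareinboim, "Incorporating knowledge into structural equation models using auxiliary variables," in *Proc. IJCAI*, 2016.

[14] L. Weihs et al., "Determinantal generalizations of instrumental variables," *J. Causal Inference*, vol. 6, 2018.

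[15] S. Even, A. Itai, and A. Shamir, "On the complexity of timetable and multicommodity flow problems," *SIAM J. Comput.*, vol. 5, 1976.

[16] Y. Zhao, D. Yuan, T. Deng, S. Cao, and Y. Dong, "Optimal routing for federated learning over dynamic satellite networks: Tractable or not?" arXiv:2604.19399, 2026.
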